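# GENERALISED CONVEXITY AND LIPSCHITZ EFFICIENT VALUES IN MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is called κ-convex if it satisfies the convexity inequality up to a factor κ in the increments. We assign to every program with q continuous κ-convex objectives on a compact convex set an exactly efficient value which is Lipschitz in the objectives, with a constant depending only on q and κ. This covers convex/concave fractional programs. For differentiable objectives, strong duality of Mond–Weir type holds at this value without a constraint qualification. Conversely, consider a class of continuous semistrictly quasiconvex functions which contains the affine functions and is closed under affine substitution, added constants and maxima. It admits a Lipschitz efficient value for four objectives only if all its members are κ-convex for a single κ.

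## 1. Introduction

The minimum of a scalar function over a fixed set changes by at most δ when the function changes by at most δ. Gale [8] showed that, in convex programming, a similar bound under changes in the constraints is equivalent to strong duality. A multiobjective program has a whole set of efficient values, and the usual ways of choosing one do not share this stability. The value chosen by a weighted sum can jump, even for linear programs. The Chebyshev method gives a Lipschitz point, but one that is in general only weakly efficient.

Egudo, Weir and Mond [7], building on the optimality conditions of Ben-Israel, Ben-Tal and Zlobec [3], sought a duality theory for efficient points with no constraint qualification. They worked with efficiency in order to reach nonconvex programs, in particular pseudoconvex, pseudolinear and fractional ones. Their device was an index set recording the objectives that cannot be improved. This paper asks for which such programs the primal and the dual have a common efficient value that is as stable as a scalar minimum.

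Semicontinuity of the efficient set was studied by Naccache [13] and, for convex programs, by Tanino [16] and Lucchetti and Miglierina [11]. Bednarczuk [2] obtained Hölder estimates under growth conditions on the program, and Uderzo [17] obtained Lipschitz estimates for ideal solutions under a slope condition. For quasiconvex objectives there are topological results, such as the contractibility theorem of Benoist [4]. The classical Lipschitz selection is the Steiner point (see [14]). It is an average, so it is generally not efficient, and for a nonconvex program it need not even be attainable.

Our aim is to determine the convexity that a Lipschitz choice requires. All feasible sets are compact and convex, and all objectives are continuous. Theorem 3.4 constructs a Lipschitz efficient value for all κ-convex programs, in any number of variables. Theorem 3.5 shows that, for classes with the closure properties stated in the abstract, κ-convexity is also necessary when there are four objectives. Theorem 3.6 shows that without a bound on κ no choice is uniformly continuous, even for three smooth pseudolinear objectives on a square. Section 4 gives the duality theorems. The results concern objective values, since the solutions themselves can jump even when q = 1.

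The construction rests on a quantitative counterpart of the index sets of [7]: the family of groups of objectives that can be improved together at a bounded cost to the rest. Each step either reaches an efficient value exactly or enlarges this family. The nested level sets come from Huard's method of centres [10], and the auxiliary functions are augmented Chebyshev functions [15]. Counting combinatorial events to obtain finite termination is modelled on Vavasis and Ye [18].

## 2. Notation and preliminaries

Consider the program

$$\text{minimise } f(x)=(f^1(x),\dots,f^q(x))\ \text{ subject to } x\in F, \tag{MP}$$

where $F\subset\mathbb R^n$ is nonempty, compact and convex and $f$ is continuous. Put $Q=\{1,\dots,q\}$ and $e=(1,\dots,1)$. Inequalities, minima and positive parts $v_+$ of vectors are taken coordinatewise, and $|v|$ is the maximum norm.

The *upper image* of (MP) is $U=f(F)+\mathbb R^q_+$. Its minimal points are the *efficient values*. Upper images are compared by their Hausdorff distance

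$$D(U,U')=\min\{\delta\ge0:\ U+\delta e\subset U',\ U'+\delta e\subset U\}.$$

When the feasible sets agree, $D(U,U')\le\|f-f'\|=\max_F|f-f'|$. A *rule* on a class of programs assigns to each program one of its efficient values.

For $\kappa\ge1$ let

$$\rho(s)=\rho_\kappa(s)=\max(\kappa s,\ s/\kappa),$$

applied to vectors coordinatewise. This function is increasing, positively homogeneous and subadditive in $s$, and nondecreasing in $\kappa$. Also $\rho_\kappa\circ\rho_{\kappa'}=\rho_{\kappa\kappa'}$. A scalar function $f$ on a convex set is *κ-convex* if

$$f((1-t)x+ty)\le f(x)+t\rho(f(y)-f(x)) \tag{2.1}$$

for all $x,y$ and $0\le t\le1$. For $\kappa=1$ this is convexity. In general it is the b-vexity of Bector and Singh [1] with uniform bounds on the proportional function; compare the boundedness condition of Chew and Choo [5].

A quasiconvex function is *semistrictly quasiconvex* if $f(y)<f(x)$ implies $f<f(x)$ on the open segment from $x$ to $y$. Every κ-convex function has this property. A differentiable κ-convex function satisfies

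$$\nabla f(x)^T(y-x)\le\rho(f(y)-f(x)), \tag{2.2}$$

and so is pseudoconvex.

**LEMMA 2.1.** (a) *A function is κ-convex if and only if, for all $x,y,t$ and all real $c$,*

$$f((1-t)x+ty)\le c+(1-t)\rho(f(x)-c)+t\rho(f(y)-c). \tag{2.3}$$

*The κ-convex functions are closed under affine substitution, added constants, positive multiples and maxima.*

(b) *If $k\ge0$ is convex and $h>0$ is concave, both continuous on $F$, then $k/h$ is κ-convex with $\kappa=\max_Fh/\min_Fh$. If $h$ is affine, $k$ may have either sign.*

(c) *Let $f$ be quasiconvex and continuously differentiable on an open convex set containing $F$, with no stationary point in $F$. Then $f$ is κ-convex on $F$ for some κ.*

PROOF. (a) The right side of (2.3) is piecewise linear in $c$. It is least at $c=f(x)$ or $c=f(y)$, and there (2.3) is an instance of (2.1). It is also increasing in $f(x)$ and $f(y)$, which gives closure under maxima. The other closure properties are immediate.

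(b) For $f=k/h$,

$$f((1-t)x+ty)\le f(x)+\frac{t\,h(y)}{(1-t)h(x)+th(y)}\,(f(y)-f(x)).$$

(c) Quasiconvexity gives $\nabla f(x)^T(w-x)\le0$ whenever $f(w)\le f(x)$. For $x,y\in F$ put $s=f(y)-f(x)$. By compactness, for a small $c>0$ independent of $x$ and $y$, we may take

$$w=y+c|s|\nabla f(x)\quad\text{if } s\le0,\qquad w=y-c^{-1}s\nabla f(y)\quad\text{if } 0<s\le c^2 .$$

For $s>c^2$ we use the boundedness of $\nabla f(x)^T(y-x)$. Thus (2.2) holds with some $\kappa_0$.

Apply it at $u=(1-t)x+ty$, towards $x$ and towards $y$. This gives

$$0\le(1-t)\alpha(f(x)-f(u))+t\beta(f(y)-f(u))$$

with $\alpha,\beta\in\{\kappa_0,1/\kappa_0\}$. Solving for $f(u)$ gives (2.1) with $\kappa=\kappa_0^2$. ∎

Until Theorem 3.5, $U$ denotes the upper image of a program with $q$ κ-convex objectives. By (2.3),

$$z+(1-t)\rho(y-z)+t\rho(y'-z)\in U\qquad(y,y'\in U,\ z\in\mathbb R^q,\ 0\le t\le1). \tag{2.4}$$

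For any $z\in\mathbb R^q$, whether in $U$ or not, let

$$T(z)=\{v:\ z+rv\in U\text{ for some }r>0\}.$$

This cone contains every vector larger than one of its members, and $T(z)\subset T(z')$ when $z\le z'$.

**LEMMA 2.2.** *If $v^0,\dots,v^k\in T(z)$ and $N\ge\kappa^k$, then $\sum_j\rho_N(v^j)\in T(z)$.*

PROOF. If $z+rv$ and $z+r'v'$ lie in $U$, then (2.4) with $t=r/(r+r')$ gives $\rho(v)+\rho(v')\in T(z)$. Induction and the subadditivity of $\rho$ complete the proof. ∎

For $S\subset Q$ and $K\ge1$, let $v(S,K)$ have entries $-1$ on $S$ and $K$ off $S$. The groups of objectives that can be improved from $z$ at cost $K$ form the family

$$\Delta(z,K)=\{S\subset Q:\ v(S,K)\in T(z)\}.$$

It contains the empty set, is closed under taking subsets, and grows with $z$ and $K$.

The *depth* of $b\in\mathbb R^q$ is

$$d(b)=\max\{t:\ b-te\in U\}.$$

It is nondecreasing, $d(b+te)=d(b)+t$, and $b\in U$ exactly when $d(b)\ge0$. We give pairs $(U,b)$ the distance $D(U,U')+|b-b'|$, for which $d$ is 1-Lipschitz.

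For $K\ge1$ let $\mathcal S(K)$ consist of the pairs with $b\in U$ and

$$b-y\le K\big(d(b)+|(y-b)_+|\big)e\qquad\text{for all }y\in U. \tag{2.5}$$

If such a pair has $d(b)=0$, then $b$ is an efficient value, and it is properly efficient in the sense of Geoffrion [9]. For a pair in $\mathcal S(K)$ define $m=m(U,b)$ by

$$m_i=\min\{y_i:\ y\in U,\ y\le b\}.$$

Then $b-Kd(b)e\le m\le b-d(b)e$. No point of $U$ is strictly below $m$ in every coordinate, so $Q\notin\Delta(m,K)$.

**LEMMA 2.3.** *If $(U,b)\in\mathcal S(K)$ and $y\in U$, then*

$$m-y\le2\kappa^2K\,|(y-b)_+|\,e .$$

*The map $m$ is $3\kappa^2K$-Lipschitz on $\mathcal S(K)$.*

PROOF. Write $d=d(b)$ and $s=|(y-b)_+|$. If $d\le\kappa^2s$, the inequality follows from (2.5).

Otherwise put $t=\kappa s/d<1/\kappa$ and $y^0=b-de$. By (2.4), the point $y'=y+t\rho(y^0-y)$ lies in $U$. If $y_i\le y_i^0$, then $y_i'\le y_i^0\le b_i$. If $y_i>y_i^0$, then

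$$y_i'\le(1-s/d)(b_i+s)+(s/d)(b_i-d)\le b_i .$$

So $y'\le b$, and hence

$$m\le y'\le y+t\kappa K(d+s)e\le y+2\kappa^2Kse .$$

Now let $(U',b')\in\mathcal S(K)$ be at distance $\delta$ from $(U,b)$. If $y\in U'$ and $y\le b'$, then $y+D(U,U')e$ lies in $U$ and is at most $b+\delta e$. The inequality just proved gives $m-y\le(2\kappa^2K+1)\delta e$. The Lipschitz bound follows by symmetry. ∎

## 3. Necessary and sufficient conditions for a Lipschitz rule

We first construct one step, which replaces $b$ by a point $b^+\le b$. Given $K\ge1$, put

$$\mu=\frac1{4q\kappa^4K},\qquad M=\frac3\mu,\qquad \eta=\frac1{2M^q},\qquad \theta=\frac1{4K},\qquad \varepsilon=\frac{\theta}{8q\kappa^{4q}K},$$

$$K^+=\max\left(\frac{4M}{\varepsilon},\ \frac{10\kappa^4K}{\eta}\right)\ge K .$$

Let $(U,b)\in\mathcal S(K)$, $d=d(b)$ and $a=b-\tfrac12de$. For each nonempty $C\subset Q$ define

$$\phi_C(z,\zeta)=\max_{y\in U}\Big\{\min_{i\in C}(z_i-y_i)+\mu\sum_{i\in C}(z_i-y_i)-\eta\,|(y-\zeta)_+|\Big\}.$$

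The maximum is attained on $f(F)$. The function $\phi_C$ does not depend on $z_i$ for $i\notin C$, and it increases at rate at least $\mu$ in $z_i$ for $i\in C$. It is 2-Lipschitz in $z$, 2-Lipschitz in $U$ and $\eta$-Lipschitz in $\zeta$.

**LEMMA 3.1.** *There is a $2M^{q+1}$-Lipschitz map $(U,b)\mapsto z$ on $\mathcal S(K)$ such that $m\le z\le a$,*

$$\phi_C(z,z)\ge0\qquad\text{for every nonempty }C\subset Q, \tag{3.1}$$

*and*

$$z-y\le M\,|(y-z)_+|\,e\qquad\text{for every }y\in U. \tag{3.2}$$

PROOF. Fix $\zeta$ with $m\le\zeta\le a$. Taking $y=b-de$ gives

$$\phi_C(a,\zeta)\ge\tfrac12d-\eta Kd\ge0 .$$

Start from $a$. For $i=1,\dots,q$ in turn, lower coordinate $i$ as far as possible while keeping it at least $m_i$ and keeping every $\phi_C(\cdot,\zeta)$ nonnegative. Call the result $\Phi(\zeta)$.

For each $i$, either $\Phi_i(\zeta)=m_i$, or $\phi_C(\Phi(\zeta),\zeta)=0$ for some $C$ containing $i$. This holds just after stage $i$, and a value of $\phi_C$ which has reached zero stays zero.

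Compare two such computations in which $a$, $m$ and all the functions $\phi_C(\cdot,\zeta)$ differ by at most $\sigma$. At stage $i$ the new coordinate is the largest of $m_i$ and the zeros, in that coordinate, of the $\phi_C$ with $i\in C$. If the two points differ by at most $M^{i-1}\sigma$ before this stage, the corresponding zeros differ by at most

$$(\sigma+2M^{i-1}\sigma)/\mu\le M^i\sigma .$$

By induction the final points differ by at most $M^q\sigma$.

Since $M^q\eta=\frac12$, the map $\Phi$ is a contraction of the box $[m,a]$. Let $z$ be its fixed point. Then (3.1) holds. For two pairs at distance $\delta$, Lemma 2.3 allows us to take $\sigma=M\delta+\eta|z-z'|$. This gives $|z-z'|\le2M^{q+1}\delta$.

Finally let $y\in U$ and $s=|(y-z)_+|$. If $z_i=m_i$, then $z_i-y_i\le Ms$ by Lemma 2.3, since $z\le b$. Otherwise, for some $C$ containing $i$,

$$0=\phi_C(z,z)\ge\mu(z_i-y_i)-(1+q\mu+\eta)s,$$

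and again $z_i-y_i\le Ms$. ∎

By (3.2), $d(z)\le0$, and $z$ is efficient if it belongs to $U$. In general it lies outside $U$, and we return to $U$ along the path

$$p(t)=\min(z+te,\ a+\theta te),\qquad t\ge0 .$$

Here $p(0)=z$, and $d(p(t))$ is continuous and increases at rate at least $\theta$. It therefore has a unique zero $\tau\ge0$. Put

$$p=p(\tau),\qquad b^+=p+\varepsilon\tau e .$$

Then

$$d(b^+)=\varepsilon\tau,\qquad z+\theta\tau e\le p\le b^+\le z+2\tau e. \tag{3.3}$$

**LEMMA 3.2.** *We have $b^+\le b$ and $(U,b^+)\in\mathcal S(K^+)$. The map $(U,b)\mapsto b^+$ is $8M^{q+1}/\theta$-Lipschitz on $\mathcal S(K)$.*

PROOF. Since $z+Kde\ge b$, we have $p(Kd)\ge a\in U$. So $\tau\le Kd$, and

$$b^+\le a+2\theta Kde=b .$$

Let $y\in U$ and $s=|(y-b^+)_+|$. By (3.2) and (3.3),

$$b^+-y\le\big(2\tau+M(2\tau+s)\big)e\le\frac{4M}{\varepsilon}\big(d(b^+)+s\big)e .$$

For two pairs at distance $\delta$, the paths $p(t)$ differ by at most $2M^{q+1}\delta$, and the functions $d(p(t))$ by at most $3M^{q+1}\delta$. Their zeros thus differ by at most $3M^{q+1}\delta/\theta$. The paths are 1-Lipschitz in $t$, so the stated bound follows. ∎

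The next lemma makes the process finite.

**LEMMA 3.3.** *Let $m^+=m(U,b^+)$. If $d(b^+)>0$, then $\Delta(m^+,K^+)$ strictly contains $\Delta(m,K)$.*

PROOF. Write $\Delta=\Delta(m,K)$. The inclusion holds because $m^+\ge m$ and $K^+\ge K$. By hypothesis $\tau>0$, so $z\notin U$. Let

$$S=\{i:\ m_i^+\ge p_i-\theta\tau/2\}.$$

*First, $S\notin\Delta$.* Suppose otherwise. Then $v(S,K)\in T(p)$, since $p\ge m$.

For each $i\notin S$ some $y\in U$ satisfies $y\le p+\varepsilon\tau e$ and $y_i<p_i-\theta\tau/2$. So $T(p)$ contains the vector $v^i$ with entry $-1$ at $i$ and $2\varepsilon/\theta$ elsewhere. With $N=\kappa^q$, Lemma 2.2 gives

$$\rho_N(v(S,K))+2N^2K\sum_{i\notin S}\rho_N(v^i)\in T(p).$$

In any coordinate, the positive entries of the vectors $v^i$ contribute at most $4qN^3K\varepsilon/\theta=1/(2N)$. The other contributions total $-1/N$ on $S$ and $NK-2NK$ off $S$. So every coordinate is negative, which contradicts $d(p)=0$.

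Choose a minimal subset $C$ of $S$ which is not in $\Delta$. It is nonempty, and all its proper subsets belong to $\Delta$.

*Next, $C\in\Delta(z,K^+)$.* Let $y$ attain the maximum defining $\phi_C(z,z)$. Put $s=|(y-z)_+|$, which is positive because $z\notin U$. Choose $i\in C$ to maximise $z_i-y_i$, and call the maximum $r_0$. By (3.1),

$$r_0>0,\qquad \min_{j\in C}(z_j-y_j)\ge-q\mu r_0,\qquad \eta s\le2r_0 .$$

So $T(z)$ contains the vector $v$ with entries $-1$ at $i$, $q\mu$ on $C\setminus\{i\}$ and $2/\eta$ off $C$. Since $z\ge m$, it also contains $v'=v(C\setminus\{i\},K)$. By Lemma 2.2 it contains $2\kappa^2K\rho(v)+\rho(v')$, whose entries are

$$-\kappa K\ \text{ at } i,\qquad -\frac1{2\kappa}\ \text{ on } C\setminus\{i\},\qquad \text{at most }\frac{5\kappa^3K}{\eta}\ \text{ off } C .$$

Multiplying by $2\kappa$ shows that $v(C,K^+)\in T(z)$.

*Finally, $C\in\Delta(m^+,K^+)$.* Take $r>0$ with $z+r\,v(C,K^+)\in U$. Since $C\subset S$, (3.3) gives $m_j^+\ge z_j+\theta\tau/2$ for $j\in C$. By (3.2) and (3.3), $m^+\ge z-2M\tau e$. As $K^+\theta\ge4M$, it follows that

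$$m^++(r+\theta\tau/2)\,v(C,K^+)\ \ge\ z+r\,v(C,K^+).$$

The left side therefore lies in $U$. ∎

**THEOREM 3.4.** (a) *For all $q$, $\kappa$ and $K$ there are a constant $L$ and an $L$-Lipschitz map $R$ on $\mathcal S(K)$ such that $R=R(U,b)$ is an efficient value, $R\le b$, and*

$$R-y\le L\,|(y-R)_+|\,e\qquad\text{for all }y\in U. \tag{3.4}$$

(b) *There is a rule $V$ on all programs (MP) with $q$ κ-convex objectives which depends only on the upper image, whose values satisfy (3.4), and for which*

$$|V(U)-V(U')|\le L\,D(U,U').$$

*Here $L$ depends only on $q$ and $\kappa$. For fixed $q$ it is bounded by a polynomial in $\kappa$.*

PROOF. (a) Apply the step $2^q$ times, replacing $K$ by $K^+$ each time, and let $R$ be the last point. By Lemma 3.2, $R\le b$ and $R$ is Lipschitz.

The depths do not increase. If $d(R)>0$, Lemma 3.3 would therefore give $2^q$ strict enlargements of a nonempty family of subsets of $Q$, which is impossible. So $d(R)=0$. Then (2.5) gives (3.4), and (3.4) implies efficiency. For fixed $q$, all the constants are polynomially bounded in $\kappa$ and $K$.

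(b) Let $\bar m_i=\min_Ff^i$ and $t^*=-d(\bar m)\ge0$. The point $b=\bar m+2t^*e$ is a 5-Lipschitz function of $U$. It has depth $t^*$, and $b-y\le2t^*e$ for all $y\in U$. So $(U,b)\in\mathcal S(2)$, and we put $V(U)=R(U,b)$. ∎

We now show that the hypothesis cannot be weakened. Let $\mathcal F$ be a class of continuous semistrictly quasiconvex functions, each defined on a compact convex subset of some $\mathbb R^n$. Call $\mathcal F$ *admissible* if it contains the affine functions and is closed under affine substitution, added constants and maxima. Put

$$F_0=\{x\in[0,1]^4:\ \max(x_3,x_4)\le\min(x_1,x_2)\}.$$

**THEOREM 3.5.** *For an admissible class $\mathcal F$ the following are equivalent.*

(a) *There is a κ such that every member of $\mathcal F$ is κ-convex.*

(b) *For every $q$, the programs with $q$ objectives from $\mathcal F$ have a rule which is Lipschitz with respect to $D$.*

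(c) *The programs on $F_0$ with four objectives from $\mathcal F$ have a rule which is Lipschitz in the uniform norm.*

*If* (c) *holds with constant $L\ge1$, then* (a) *holds with $\kappa=4L^2$.*

PROOF. (Sufficiency) Theorem 3.4 shows that (a) implies (b), and (b) implies (c).

(Necessity) Let $V$ be the rule in (c), and suppose that a member of $\mathcal F$ violates (2.1) with $\kappa=4L^2$. Restricting it to the segment concerned gives $\psi\in\mathcal F$ on $[0,1]$. Let $s_1$ and $s_2$ be its chord slopes over $[0,t]$ and $[t,1]$. Then

$$s_1>\rho(\psi(1)-\psi(0))\ge\psi(1)-\psi(0)>s_2,$$

so $s_1>\rho(s_2)$. After reversing the interval if $s_1\le0$, we have $s_1>0$ and $s_1>\kappa s_2$.

By semistrict quasiconvexity, $\psi$ is strictly increasing from the last point of $[0,t]$ at which it equals $\psi(0)$. Discarding the part before that point does not decrease $s_1$. After rescaling the interval, we may thus assume that $\psi$ is strictly increasing on $[0,1]$ and that $s_1>4L^2s_2>0$.

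Choose $c$ with $2Ls_2<c<s_1/(2L)$, and put $\chi(x)=-cx$. Then

$$\psi(t)-\psi(0)>2L(\chi(0)-\chi(t)),\qquad \chi(t)-\chi(1)>2L(\psi(1)-\psi(t)). \tag{3.5}$$

Consider the objectives $f=(\psi(x_1),\psi(x_2),\chi(x_3),\chi(x_4))$ on $F_0$. An efficient solution has four equal coordinates, so $V(f)=f(s,s,s,s)$ for some $s$. We show that the first inequality in (3.5) forces $s<t$.

Suppose that $0\le\alpha<\beta\le1$ and

$$\psi(\beta)-\psi(\alpha)>2L\delta,\qquad\text{where }\delta=\chi(\alpha)-\chi(\beta). \tag{3.6}$$

For $\chi(1)\le\gamma\le\chi(0)$, define two programs by changing only the objectives $j=3,4$:

$$f_\gamma^j=\max(\chi(x_j),\gamma),\qquad \tilde f_\gamma^j=\max(\chi(x_j),\ \gamma,\ \chi(x_1)+\delta).$$

Since $x_j\le x_1$ on $F_0$, we have $\|f_\gamma-\tilde f_\gamma\|\le\delta$.

The first two coordinates of any efficient value of $f_\gamma$ agree, because $x_1$ and $x_2$ can both be replaced by their minimum. So $z=V(\tilde f_\gamma)$ satisfies $|z_1-z_2|\le2L\delta$. Also $z_3=z_4$, because $x_3$ and $x_4$ can both be replaced by their maximum.

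Suppose that $z_3=\chi(\alpha)$. Then $\gamma\le\chi(\alpha)$, and a solution with value $z$ has $x_1\ge\beta$ and $x_2\ge\alpha$. The point $(\beta,\alpha,\alpha,\alpha)$ therefore has value at most $z$, and by efficiency its value equals $z$. This gives $z_1-z_2>2L\delta$, a contradiction.

Thus $z_3$ never equals $\chi(\alpha)$. It is continuous in $\gamma$ and is at least $\chi(0)$ when $\gamma=\chi(0)$. Hence $z_3>\chi(\alpha)$ for all $\gamma$. For $\gamma=\chi(1)$ we have $f_\gamma=f$, and so

$$\chi(s)>\chi(\alpha)-L\delta. \tag{3.7}$$

By (3.5), condition (3.6) holds for an interval $[0,t']$ with $t'<t$. If it holds for an interval, it holds for one of its halves. Repeated bisection in (3.7) therefore gives $s\le t'<t$.

This argument used only that $\psi$ and $\chi$ belong to $\mathcal F$ and are strictly increasing and strictly decreasing respectively. Reverse the interval and exchange the two pairs of variables and objectives, which preserves $F_0$. The second inequality in (3.5) then gives $s>t$. This contradiction proves (a). ∎

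Even the smooth pseudolinear functions, those which are both pseudoconvex and pseudoconcave, are too large a class. For them the failure is stronger and needs only three objectives.

**THEOREM 3.6.** *No rule for the programs with three $C^\infty$ pseudolinear objectives on $[0,3]^2$ is uniformly continuous in the uniform norm.*

PROOF. Such a rule $V$ would extend continuously to uniform limits of these programs. If $f_k\to f$, then $V(f)=f(x)$, where $x$ is a limit point of efficient solutions of the $f_k$.

Let $h(s)=\min(s-1,0)$, and put

$$A=h(x_1+x_2),\qquad B=h(6-x_1-x_2).$$

Choose smooth functions $h_k$ with $h_k'>0$ which converge to $h$ locally uniformly. Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $\xi(x)$ by

$$x_1=\xi+\omega(\xi)(3-x_2).$$

Near the square, $\xi$ is smooth and has nonzero gradient, and its sublevel and superlevel sets are cut out by half-planes. It is therefore pseudolinear. Moreover $\xi=x_1$ when $x_1\le1$, and $B=h(3-\xi)$.

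For $0\le\alpha\le1$ and $0<\gamma\le1$, the program $f=(A,\gamma x_2,\alpha B)$ is the uniform limit of the smooth pseudolinear programs

$$\big(h_k(x_1+x_2),\ \gamma x_2,\ \alpha h_k(3-\xi(x_1,x_2))\big).$$

An efficient solution of one of these with $x_1\le1$ has $x_2=0$. The same $f$ is also the limit when $\xi(x_2,x_1)$ is used instead. In that case an efficient solution with $x_2\le1$ has $x_1=0$.

Suppose that $-1<V_1(f)<0$. The limit points for both sequences then satisfy $0<x_1+x_2<1$. The first sequence gives $V_2(f)=0$ and the second gives $V_2(f)>0$, which is impossible. So $V_1(f)\in\{-1,0\}$.

When $\alpha=0$ the only efficient solution of the approximating programs is the origin, so $V_1(f)=-1$. By continuity this holds for all $\alpha$. Letting $\gamma\to0$ gives $V_1(A,0,B)=-1$.

Reflecting the square in its centre and exchanging the first and third objectives gives $V_3(A,0,B)=-1$ in the same way. But no point has $A=B=-1$. ∎

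REMARKS. (i) For $q=2$ no bound on κ is needed. The equal-loss point $\bar m+t^*e$ of Chun [6] is 3-Lipschitz in $D$, and it is efficient for all continuous semistrictly quasiconvex objectives. Indeed, suppose a solution dominated it with slack in one objective. Then $t^*>0$, and a short move towards a minimiser of the other objective would give slack in both, contrary to the definition of $t^*$. We do not determine the exact admissible classes for $q=3$.

(ii) By Lemma 2.1(b), a single Lipschitz rule serves all fractional programs with $q$ objectives of that form whose denominators vary by a factor of at most κ.

(iii) For four objectives the best constant in Theorem 3.4(b) is at least $\sqrt\kappa/2$, by Theorem 3.5 and the κ-convex function $\min(\kappa x,x)$ on $[-1,1]$. So growth as a power of κ is the correct order. Our upper bound grows very rapidly with $q$, and no practical algorithm is claimed.

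(iv) Constraints $g^j\le0$ may also be perturbed. Without a constraint qualification this can change the feasible set discontinuously, so we allow a small relaxation. Let all $f^i$ and $g^j$ be continuous and κ-convex on a compact convex set $X$, let the constraints be consistent, and let each $f^i$ vary by at most 1. For $\sigma>0$, apply Theorem 3.4(b) on $X$ with the additional objective $\sigma^{-1}\max(0,g^1,\dots,g^p)$.

Here $t^*\le1$, so the chosen value $(z,\gamma)$ has $0\le\gamma\le2$. Thus $z$ is an efficient value under the constraints $g^j\le\sigma\gamma$, which are relaxed by at most $2\sigma$. When the data change, $(z,\gamma)$ changes by at most $L\max(\|f-f'\|,\sigma^{-1}\|g-g'\|)$.

## 4. Duality

Now let the objectives be differentiable and κ-convex on a convex set $X\supset F$. Write $(F-u)^*=\{w:\ w^T(x-u)\ge0\text{ for all }x\in F\}$. We associate with (MP) the following dual of Mond–Weir type [12]:

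$$\begin{aligned}&\text{maximise } (f^1(u),\dots,f^q(u))\\ &\text{subject to } \sum_{i\in Q}\lambda_i\nabla f^i(u)\in(F-u)^*,\\ &\qquad u\in X,\qquad \lambda_i>0\ \ (i\in Q),\qquad \sum_{i\in Q}\lambda_i=1 .\end{aligned}\tag{D}$$

**THEOREM 4.1 (Weak Duality).** *If $x\in F$ and $(u,\lambda)$ is feasible for* (D), *then*

$$f^i(u)-f^i(x)\le\frac{\kappa^2}{\lambda_i}\,|(f(x)-f(u))_+|,\qquad i\in Q.$$

*In particular $f(x)$ does not dominate $f(u)$.*

PROOF. By (2.2), $\sum_j\lambda_j\rho(f^j(x)-f^j(u))\ge0$. The positive terms total at most $\kappa|(f(x)-f(u))_+|$. If term $i$ is negative, it equals $\lambda_i(f^i(x)-f^i(u))/\kappa$. ∎

**THEOREM 4.2 (Strong Duality).** *Let $V$ and $L$ be as in Theorem* 3.4(b), *and let $u\in F$ satisfy $f(u)=V(U)$. Then there are weights*

$$\lambda_i\ge\frac1{q(L+1)},\qquad i\in Q,$$

*such that $(u,\lambda)$ is efficient for* (D). *Thus* (MP) *and* (D) *have a common efficient value which is Lipschitz in $U$.*

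PROOF. For $x\in F$ put $w_j(x)=\nabla f^j(u)^T(x-u)$. Apply (3.4) along the segment from $u$ to $x$ and differentiate at $u$. For each $i$ this gives

$$0\le w_i(x)+L|w(x)_+|=\max\{w_i(x)+\nu^Tw(x):\ \nu\ge0,\ e^T\nu\le L\}.$$

By the minimax theorem, a single such vector $\nu^i$ satisfies $w_i(x)+(\nu^i)^Tw(x)\ge0$ for all $x\in F$. Normalising $e+\sum_i\nu^i$ gives the required $\lambda$. Efficiency for (D) follows from Theorem 4.1. ∎

Every value at which strong duality holds can be selected by such a rule.

**THEOREM 4.3.** *Let a program as above have upper image $U^0$, and let $(u,\lambda)$ be feasible for its dual with $u\in F$. Then there is a rule $V^0$ on all programs with $q$ κ-convex objectives such that $V^0(U^0)=f(u)$. It is Lipschitz in $D$ and satisfies* (3.4), *with a constant depending only on $q$, $\kappa$ and $\min_i\lambda_i$.*

PROOF. Put $z^0=f(u)$ and $N=\kappa^2/\min_i\lambda_i$. By Theorem 4.1,

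$$z^0-y\le N|(y-z^0)_+|\,e\qquad(y\in U^0).$$

Given $U$, let $\delta=D(U,U^0)$ and $b=z^0+2\delta e$. Then $d(b)\ge\delta$. For $y\in U$ we have $y+\delta e\in U^0$, and so

$$b-y\le\big(3\delta+N(3\delta+|(y-b)_+|)\big)e .$$

Hence $(U,b)\in\mathcal S(3N+3)$. Put $V^0(U)=R(U,b)$, as in Theorem 3.4(a). Since $V^0(U^0)\le z^0$ and $z^0$ is efficient, the two are equal. ∎

REMARKS. (i) Nothing has been assumed about the constraints which describe $F$. Suppose they are differentiable convex inequalities $g^j\le0$ and $u\in F$. By the theorem of [3], in the notation of [7], the first constraint of (D) says that

$$\sum_{i\in Q}\lambda_i\nabla f^i(u)+\sum_{j\in P^<(u)}y_j\nabla g^j(u)\in[D^=_{P^=}(u)]^*\qquad\text{for some }y\ge0 .$$

This is the multiplier condition which [7] gives for pseudolinear objectives. Theorem 4.2 supplies it for all differentiable κ-convex objectives at the selected value.

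(ii) Positive weights cannot be expected at every efficient point. For $f=(x_1,x_2)$ on the unit disc, the point $(-1,0)$ is efficient and has no such weights. This example also shows that the necessity statement in [7, Theorem 3.4] needs a further hypothesis. No result of [7] is used in the proofs above.
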